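# Selecting Columns under General Losses: When the Logarithm Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Column subset selection approximates a matrix with $n$ columns by the span of a few of them, and competes with the best rank-$k$ approximation. Away from the Frobenius norm, the standard polynomial-time algorithms keep about $k\log n$ columns. Song, Woodruff and Zhong (2019) raised the question of whether the logarithm is necessary, and proved a lower bound of order $\sqrt{\log n}$ for the Huber loss. There are two obstacles to removing it: (i) *No orthogonality:* the determinant identities behind Euclidean algorithms are unavailable; (ii) *Errors at many scales:* rescaling a column can change its loss in a way that depends on the column.

We show that the first obstacle can be overcome and the second cannot. For **every norm**, an algorithm that samples columns by their current loss and evicts redundant ones attains distortion $O(\sqrt k)$ with $2k$ columns, which is optimal. For entrywise losses, a number of columns independent of $n$ suffices **if and only if** the loss is equivalent to a power $|x|^p$. For the Huber, Tukey, Cauchy and other standard robust losses, distortion $\alpha\ge \mathrm{poly}(k)$ takes $\Theta\big(k+k\log(n/k)/\log\alpha\big)$ columns.

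## 1 Introduction

Suppose a learner holds vectors $a_1,\dots,a_n\in\mathbb R^d$, the columns of a matrix $A$, and may keep only $m$ of them. Every column is then rebuilt as a linear combination of the kept ones, and the error is charged according to a loss $\mathcal L$. The learner faces the problem

$$
\operatorname*{minimize}_{S\subseteq[n],\ |S|\le m}\quad \sum_{i=1}^n\ \inf_{x\in\mathbb R^S}\mathcal L(a_i-A_Sx). \tag{1}
$$

The benchmark is the cost $\mathrm{OPT}_k$ of the best $k$-dimensional subspace, which need not be spanned by columns. A set $S$ has *distortion* $\alpha$ if its cost is at most $\alpha\,\mathrm{OPT}_k$. We ask how large $m$ must be if $\alpha$ is not allowed to grow with $n$.

**Motivation.** Actual columns can be interpreted, and they inherit the sparsity of the data. For the squared loss, $O(k)$ columns give constant distortion [5, 14]. Robust and worst-case fitting call for other losses. For these, the main algorithms [7, 8, 19, 23, 25] sample about $k$ columns, discard a constant fraction of the columns that are now well fitted, and repeat $\log n$ times.

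Song, Woodruff and Zhong [23] showed that this works for every entrywise loss that is approximately monotone and satisfies an approximate triangle inequality. They asked whether the factor $\log n$ is necessary [23, §1.1.2]. Their partial answer is that for the Huber loss and $k=1$, constant distortion is impossible with $o(\sqrt{\log n})$ columns. This left open the correct order of growth, its interaction with $k$, and which losses force any growth at all.

**Contributions.**

- We remove the logarithm for every norm on $\mathbb R^d$. The algorithm keeps $2k$ columns and has distortion $O(\sqrt k)$, or less if the norm is closer to Euclidean. With only $k$ columns its distortion is $O(k^{3/2})$ (cf. Section 3).
- These bounds hold when the column errors are combined by any monotone norm. In particular, they hold for the worst-group objective with no dependence on the number of groups (cf. Section 3).
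- Among the losses of [23], we prove that the dependence on $n$ can be removed exactly for those equivalent to a power (cf. Section 4).
- For the standard robust losses we determine the number of columns up to a constant factor, at every distortion above a fixed polynomial in $k$. This improves both the lower bound and the column count of [23] (cf. Section 4).

| Loss | Earlier work | This paper |
|---|---|---|
| Any norm | we know of no such guarantee for an efficient algorithm | $2k$ columns, distortion $O(\sqrt k)$ |
| Entrywise $\ell_p$, $p>2$ | $O(k\log n)$ columns, $O(k^{1/2-1/p})$ [25] | $2k$ columns, $O(k^{1/2-1/p})$ |
| Entrywise $\ell_p$, $1\le p<2$ | $\tilde O(k)\log n$ columns, $\tilde O(k^{1/p-1/2})$ [19] | $2k$ columns, $O(k^{1/p-1/2})$ |
| Huber, $k=1$, large constant distortion | between $\sqrt{\log n}$ and $\log n$ columns [23] | $\Theta(\log n)$ columns |
| Huber, distortion $(2k)^C$ | $O(k\log n)$ columns [23] | $\Theta\big(k+\frac{k\log(n/k)}{\log 2k}\big)$ columns |

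### 1.1 Related Work

**Column selection for entrywise losses.** For $\ell_p$, there are always $k$ columns with distortion $O(k)$, and [7, 8] find them in time $n^{O(k)}$. For $\ell_1$, there are $O(k\log k)$ columns with distortion $O(\sqrt{k\log k})$, found in [22] in time $n^{O(k\log k)}$. Mahankali and Woodruff [19] avoid all dependence on $n$ in polynomial time for $\ell_1$, using $\tilde O(k^2)$ columns for distortion $\tilde O(k)$. For the Huber loss, $O(k\log n)$ columns give distortion $O(k)$ [25, 3]. Section 4 uses the maximum-volume and uniform-sampling arguments of [7], and the accounting by error quantiles of [23]. Our hard instance, like that of [23], places columns at many scales.

**Adaptive sampling.** Sampling in proportion to the current loss is well studied for Euclidean subspaces [9, 10, 6] and for clustering [1, 20]. Bose et al. [4] analyze it for general losses in clustering, and reweight the probabilities to handle a worst-group objective. Our sampling rule is also reweighted, with weights taken from a dual certificate. Sampling a point and then dropping one is the pattern of Lattanzi and Sohler [17] for $k$-means. Exchanging columns by determinant is standard in rank-revealing factorizations [13].

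**Greedy approximation in Banach spaces.** DeVore, Petrova and Wojtaszczyk [12] analyze greedy selection through the determinant of a triangular matrix of norming functionals. Wojtaszczyk [24] brings in the distance to Euclidean space. We use both ideas. Those papers bound convergence rates for the maximum error, whereas we compare $2k$ columns with $\mathrm{OPT}_k$ on each instance. Our discounting of old functionals resembles Khachiyan's update for rounding a polytope [16].

**Notation and Terminology.** $A_S$ is the matrix of the columns indexed by $S$, and $V_S$ is their span. For a norm $\|\cdot\|$ we write $\|\cdot\|_*$ for its dual and $\operatorname{dist}$ for the distance it induces. The notation $\tilde O$ hides powers of $\log k$.

## 2 Problem Setup

We work with two classes of objectives. The first allows any geometry, but is homogeneous.

**Assumption 2.1 (Norm objective).** There are a norm $\|\cdot\|$ on $\mathbb R^d$ and a monotone norm $N$ on $\mathbb R^n$ such that a subspace $V$ has
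$$\operatorname{cost}(V)=N\big(\operatorname{dist}(a_1,V),\dots,\operatorname{dist}(a_n,V)\big).$$
Monotone means that $N(u)\le N(v)$ whenever $|u_i|\le|v_i|$ for all $i$.

Taking both norms to be $\ell_p$ gives the entrywise $\ell_p$ norm of the residual matrix. The second class drops homogeneity.

**Assumption 2.2 (Admissible loss).** We have $\operatorname{cost}(V)=\sum_i\inf_{v\in V}\mathcal L(a_i-v)$, where $\mathcal L:\mathbb R^d\to[0,\infty)$ satisfies $\mathcal L(0)=0$ and, for some $K\ge1$:

(i) $\mathcal L(cx)\le K\mathcal L(x)$ whenever $|c|\le1$;

(ii) $\mathcal L(x+y)\le K(\mathcal L(x)+\mathcal L(y))$.

A scalar function $g\not\equiv0$ is *admissible* if it meets these conditions with $d=1$. These are the two conditions of [23]. The entrywise loss $\mathcal L(x)=\sum_jg(x_j)$ is then admissible with the same $K$. Examples include:

- *Powers:* $|x|^p$ for $p\ge0$, with $0^0=0$. We call $g$ *equivalent to a power* if $c_1|x|^p\le g(x)\le c_2|x|^p$ for some $p\geq 0$, some $c_1,c_2>0$ and all $x$.
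- *The Huber loss:* $x^2/2$ for $|x|\le1$, and $|x|-1/2$ otherwise.
- *Other robust losses:* Tukey $1-(1-x^2)_+^3$, Cauchy $\log(1+x^2)$, Geman–McClure $x^2/(1+x^2)$, Fair $|x|-\log(1+|x|)$, and $\sqrt{1+x^2}-1$.

**Objective.** In both classes, $\operatorname{cost}(S)=\operatorname{cost}(V_S)$ and $\mathrm{OPT}_k=\inf_{\dim V\le k}\operatorname{cost}(V)$.

Under Assumption 2.1, the algorithm accesses the two norms only through approximate dual solutions.

**Definition 2.3 (Certificate).** A certificate for $S$ consists of weights $y\in\mathbb R^n_{\ge0}$ and linear functionals $\varphi_1,\dots,\varphi_n$ such that:

1. $\langle y,u\rangle\le N(u)$ for all $u\ge0$;
2. $\|\varphi_i\|_*\le1$, $\varphi_i$ vanishes on $V_S$, and $\delta_i:=\varphi_i(a_i)\ge0$;
3. the *value* $c:=\sum_iy_i\delta_i$ is at least $\operatorname{cost}(S)/2$.

By Hahn–Banach, there is a certificate with $\delta_i=\operatorname{dist}(a_i,V_S)$ and $c=\operatorname{cost}(S)$. Computing a certificate amounts to $n+1$ linear maximizations over sections of the dual unit balls, each within a factor $\sqrt2$. For $\ell_p$ norms, convex programming does this in polynomial time.

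**Definition 2.4 (Euclidean constant).** $D_M$ is the least number such that every subspace of $(\mathbb R^d,\|\cdot\|)$ of dimension at most $M$ carries a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le D_M\|x\|$.

For every norm, $D_M\le\sqrt M$ by John's theorem [15]. For $\ell_p$, $D_M\le M^{|1/p-1/2|}$ by Lewis's theorem [18].

**Challenge 1.** The initial cost can exceed $\mathrm{OPT}_k$ by an arbitrary factor. An argument that reduces the cost by a constant factor at a time therefore cannot bound the number of rounds.

**Challenge 2.** Sampling by loss sometimes picks an outlier. Outliers are far from the span of the other columns, so a rule that evicts redundant columns tends to keep them.

## 3 Algorithm & Main Results

This section works under Assumption 2.1. Put $M=m+1$ and $\theta=m/M$. Round $t$ of Algorithm 1 produces a rescaled column $v_t$ and a functional $f_t$. For a set of rounds $U\subseteq[t]$, define

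$$
W_t[U]=\Big(\theta^{t-s}\,\theta^{t-l}\,f_s(v_l)\Big)_{s\in[t],\ l\in U},\qquad G_t[U]=W_t[U]^\top W_t[U].
$$

> **Algorithm 1: Sample and Evict**
>
> 1. **Input:** $A$ and a budget $m$. Set $T=m+m\lceil2+\ln(8M^2)\rceil$ and $J_0=S_0=\emptyset$.
> 2. **For** $t=1,\dots,T$:
> 3. &emsp; Compute a certificate $(y,\varphi)$ for $S_{t-1}$, with value $c_t$. If $c_t=0$, return $S_{t-1}$.
> 4. &emsp; **Sample:** draw $i_t=i$ with probability $y_i\delta_i/c_t$.
> 5. &emsp; **Rescale:** set $v_t=(c_t/\delta_{i_t})\,a_{i_t}$, $f_t=\varphi_{i_t}/c_t$ and $U_t=J_{t-1}\cup\{t\}$.
> 6. &emsp; **Evict:** if $t\le m$, set $J_t=U_t$. Otherwise let $J_t$ be the $m$-subset of $U_t$ maximizing $\det G_t[J_t]$.
> 7. &emsp; Set $S_t=\{i_l:l\in J_t\}$.
> 8. **Return** $S_{t-1}$ for the round $t$ with the smallest $c_t$.

The steps play the following roles.

- **Sample (line 4).** For the entrywise $\ell_p$ norm with $p<\infty$ and an exact certificate, column $i$ is drawn with probability proportional to its loss $\operatorname{dist}(a_i,V_{S_{t-1}})^p$.
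- **Rescale (line 5).** We get $f_t(v_t)=1$, while $\mathbb E|f_s(v_t)|\le2$ for $s<t$. These numbers do not depend on how large the cost is, which meets Challenge 1.
- **Evict (line 6).** The factor $\theta^{t-l}$ shrinks old columns, which limits the combined effect of past outliers. This meets Challenge 2.

**Theorem 3.1.** *Let $1\le k\le m$ and $M=m+1$. Under Assumption 2.1, Algorithm 1 uses $O(m\log M)$ certificates and polynomially many further arithmetic operations. It returns a set $S$ of at most $m$ columns such that, with probability at least $1/2$,*
$$
\operatorname{cost}(S)\le 8e^3\,\Delta\cdot\mathrm{OPT}_k,\qquad 
\Delta=\min\Big\{4D_M\Big(\frac{M}{M-k}\Big)^2,\ M^{3/2}\Big\}.
$$

Appendix A contains the proof, which tracks $\det G_t[J_t]$. Inserting a column loses at most a constant factor in this determinant. The $m+1$ columns then held are close to a $k$-dimensional space, so evicting one multiplies the determinant by roughly $(\min_sc_s/(\Delta\,\mathrm{OPT}_k))^2$ or more. The final determinant is at most $M^{O(m)}$ with good probability. Hence this factor cannot stay large for $m\log M$ rounds.

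**Consequences of the bound.**

(i) With $m=2k$, the distortion is $O(D_{2k+1})$. This is $O(\sqrt k)$ for every norm, and the order $\sqrt k$ cannot be improved (Remark A.5).

(ii) For the entrywise $\ell_p$ norm, $1\le p\le\infty$, we find $2k$ columns with distortion $O(k^{|1/p-1/2|})$ in polynomial time.

(iii) With $m=k$, the distortion is $O(k^{3/2})$ for every norm.

(iv) Running the algorithm $j$ times and keeping the smallest certificate value reduces the failure probability to $2^{-j}$.

**Fair objective.** Suppose the columns are individuals, covered by possibly overlapping groups $\mathcal A_1,\dots,\mathcal A_h$. The worst-group error corresponds to the monotone norm
$$N(u)=\max_j\Big(\frac1{|\mathcal A_j|}\sum_{i\in\mathcal A_j}|u_i|^p\Big)^{1/p}.$$
Line 4 may then sample by loss inside the group that is currently worst off, and the guarantee does not depend on $h$. For Euclidean errors, we obtain $2k$ data points whose span is a constant-factor approximation to socially fair rank-$k$ approximation. The polynomial-time algorithm of [21] for this objective uses rank $O(k\log\log k\log^2d)$, with a factor that grows with $k$, $d$ and $h$.

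## 4 The Number of Columns for General Losses

Line 5 of Algorithm 1 relies on homogeneity. We now show that no method can do without it.

**Definition 4.1.** For admissible $g$, let $m_g(n,k,\alpha)$ be the least $m$ with the following property. Every matrix with at most $n$ columns, and any number of rows, has a set of at most $m$ columns with distortion $\alpha$ under the entrywise loss $g$.

**Theorem 4.2.** *Let $g$ be admissible.*

*(a) If $c_1|x|^p\le g(x)\le c_2|x|^p$ for all $x$, with $c_1>0$, then $m_g\big(n,k,\frac{c_2}{c_1}(k+1)^{\max(p,1)}\big)\le k$ for all $n$ and $k$.*

*(b) If $g$ is not equivalent to a power, then $m_g(n,k,\alpha)\to\infty$ as $n\to\infty$, for every $k\ge1$ and $\alpha\ge1$.*

Part (a) is the weighted maximum-volume argument of [7]. The new part is (b). It applies even to a loss such as $x^2\log(e+|x|)$.

To determine the rate of growth, we first improve the general upper bound. As in [23], the algorithm assumes that regression can be solved approximately.

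**Assumption 4.3 (Regression oracle).** Given $i$ and $S$, we can find $x$ with $\mathcal L(a_i-A_Sx)\le K\inf_{x'}\mathcal L(a_i-A_Sx')$, together with its loss.

**Theorem 4.4.** *Under Assumptions 2.2 and 4.3, there is a constant $C$, depending only on $K$, such that the following holds. For $n>k$ and any integer $\beta\ge2$, a randomized algorithm with polynomially many oracle calls and arithmetic operations returns at most $k\lceil\log_\beta(n/k)\rceil$ columns. With probability at least $1/2$, their distortion is at most $(k\beta)^C$.*

The algorithm, given in Appendix C, samples about $k\beta$ columns per phase and thereby fits all but a $1/\beta$ fraction of the remaining ones. The new step compresses each sample to $k$ columns at a polynomial loss.

The matching lower bound is stated using the dilation function of $g$ and its classical Matuszewska–Orlicz indices:
$$
\rho(t)=\sup_{x>0}\frac{g(tx)}{g(x)},\qquad p_+=\inf_{t>1}\frac{\log\rho(t)}{\log t},\qquad p_-=\sup_{t>1}\frac{-\log\rho(1/t)}{\log t}.
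$$
They measure the fastest and slowest polynomial growth of $g$. The Huber loss and all the other robust losses of Section 2 have $p_-\le1$ and $p_+\ge2$ (Appendix B).

**Theorem 4.5.** *Let $g$ be admissible with $p_-<p_+$. There are constants $c,C>0$, depending only on $g$, such that for all $n\ge k\ge1$,*
$$
m_g(n,k,\alpha)\ \ge\ c\,k\Big(1+\frac{\log(n/k)}{\log\alpha}\Big)\quad\text{for all }\alpha\ge2,
$$
$$
m_g(n,k,\alpha)\ \le\ C\,k\Big(1+\frac{\log(n/k)}{\log\alpha}\Big)\quad\text{for all }\alpha\ge(2k)^C.
$$

Theorems 4.2 and 4.5 are proved in Appendix D. In the hard instance, one signal appears at many scales, and each scale has its own noise. This noise has entries where $g$ grows quickly, which become expensive when the column is scaled up. It also has entries where $g$ grows slowly, which remain expensive when the column is scaled down. As a result, no scale can stand in for another.

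**Remark 4.6.** For the Huber loss the instance has polynomially many rows, and the lower bound holds for $n\times n$ matrices, the setting of [23].

## 5 Conclusion

The factor $\log n$ in column subset selection is unnecessary for every norm. Among admissible entrywise losses, some dependence on $n$ is necessary exactly when the loss is not equivalent to a power. For the standard robust losses the factor is $\log(n/k)/\log\alpha$.

Three questions remain. Our matching upper bound needs $\alpha\ge(2k)^C$, so a gap of order $\log k$ remains for the Huber loss at distortion $O(k)$. For non-power losses with $p_-=p_+$, we show that the number of columns is unbounded but do not determine its rate. For powers with $p<1$, Theorem 4.2(a) gives existence only.

## Appendix A: Proof of Theorem 3.1

Let $V^*$ be an optimal subspace of dimension at most $k$, which exists by compactness. If the algorithm stops in line 3, its output has cost zero. In that case we set $v_t=0$ and $f_t=0$ for that round and all later ones. Define
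$$
\eta_l=\operatorname{dist}(v_l,V^*),\qquad H_t=\frac1M\sum_{l\le t}\theta^{t-l}\eta_l,\qquad Z=\sum_{1\le s\le l\le T}\theta^{T-s}\theta^{T-l}\,|f_s(v_l)|.
$$
We repeatedly use $\sum_{j\ge0}\theta^j=M$ and $\theta^m\ge1/e$.

**Lemma A.1 (Sampling).** *$\mathbb E H_t\le\mathrm{OPT}_k$ for every $t$, and $\mathbb EZ\le2M^2$.*

*Proof.* Condition on everything before the draw in round $l$. For any seminorm $\sigma$ that is determined at that time,
$$
\mathbb E\,\sigma(v_l)=\sum_{i:\,y_i\delta_i>0}\frac{y_i\delta_i}{c_l}\cdot\frac{c_l}{\delta_i}\,\sigma(a_i)\le N\big(\sigma(a_1),\dots,\sigma(a_n)\big). \tag{2}
$$
Taking $\sigma=\operatorname{dist}(\cdot,V^*)$ gives $\mathbb E\eta_l\le\mathrm{OPT}_k$, and the first claim follows.

Now let $s<l$. The functional $c_sf_s$ has dual norm at most $1$ and vanishes on $V_{S_{s-1}}$. Thus $|f_s(a_i)|\le\operatorname{dist}(a_i,V_{S_{s-1}})/c_s$ for every $i$. Taking $\sigma=|f_s|$ in (2) gives $\mathbb E|f_s(v_l)|\le\operatorname{cost}(S_{s-1})/c_s\le2$. Also $|f_l(v_l)|\le1$. Summing the two geometric series proves the second claim. ∎

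The next three lemmas are deterministic statements about a run that completes all $T$ rounds. Write $c=\min_tc_t>0$ and $\Psi_t=\det G_t[J_t]$, with $\Psi_0=1$.

**Lemma A.2 (Insertion).** *$\det G_t[U_t]\ge e^{-4}\Psi_{t-1}$.*

*Proof.* We have $f_t(v_t)=1$ and $f_t(v_l)=0$ for $l\in J_{t-1}$. So the last row of $W_t[U_t]$ is the coordinate vector $\mathbf 1_t$, and $G_t[U_t]=G'+\mathbf 1_t\mathbf 1_t^\top$, where $G'\succeq0$ comes from the other rows. The principal submatrix of $G'$ on $J_{t-1}$ equals $\theta^4G_{t-1}[J_{t-1}]$. By linearity of the determinant in the last column,
$$
\det G_t[U_t]=\det G'+\theta^{4|J_{t-1}|}\Psi_{t-1}\ge e^{-4}\Psi_{t-1}.\qquad∎
$$

By induction, every $G_t[U_t]$ and $G_t[J_t]$ is positive definite.

**Lemma A.3 (Eviction).** *For $t>m$, we have $H_t>0$ and $\Psi_t\ge\big(c/(\Delta H_t)\big)^2\det G_t[U_t]$.*

*Proof.* Write $U=U_t$, $W=W_t[U]$, $G=G_t[U]$, $H=H_t$ and $r=M-k\ge1$. Here $|U|=M$. By Cramer's rule and line 6,
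$$\Psi_t/\det G=\max_j\,(G^{-1})_{jj}.$$

For $l\in U$, decompose $\theta^{t-l}v_l=b_l+e_l$ with $b_l\in V^*$ and $\|e_l\|=\theta^{t-l}\eta_l$. Put $\psi_s=\theta^{t-s}f_s$. Then
$$
\sum_{l\in U}\|e_l\|\le MH,\qquad \sum_{s\le t}\|\psi_s\|_*^2\le M/c^2. \tag{3}
$$
The space $X_0=\{x\in\mathbb R^U:\sum_lx_lb_l=0\}$ has dimension at least $r$, and
$$
(Wx)_s=\psi_s\Big(\sum_lx_le_l\Big)\quad\text{for }x\in X_0. \tag{4}
$$

*The bound $M^{3/2}$.* Choose $x\in X_0$ and $j$ with $\|x\|_\infty=x_j=1$. By (3) and (4), $x^\top Gx\le M^3H^2/c^2$. Since $G\succ0$, this forces $H>0$. Cauchy–Schwarz gives $1=x_j^2\le(G^{-1})_{jj}\,x^\top Gx$. Hence $(G^{-1})_{jj}\ge c^2/(M^3H^2)$.

*The bound $4D_M(M/r)^2$.* Obtain $I$ from $U$ by deleting the $\lfloor r/2\rfloor$ indices with the largest $\|e_l\|$. Each $l\in I$ has $\|e_l\|\le MH/(\lfloor r/2\rfloor+1)\le2MH/r$. Therefore
$$\sum_{l\in I}\|e_l\|^2\le2M^2H^2/r.$$
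Let $X$ consist of the vectors of $X_0$ supported on $I$. Its dimension $h$ is at least $r/2$.

Give $Y=\operatorname{span}\{e_l\}$ the Euclidean norm of Definition 2.4. By (4), $W|_X=F\circ E$, where $E:X\to Y$ sends $x$ to $\sum_lx_le_l$, and $F:Y\to\mathbb R^t$ sends $z$ to $(\psi_s(z))_s$. We have $|e_l|\le D_M\|e_l\|$ and $|\psi_s(z)|\le\|\psi_s\|_*\,|z|$. So the Hilbert–Schmidt norms satisfy
$$
\|E\|_{\rm HS}^2\le2D_M^2M^2H^2/r,\qquad\|F\|_{\rm HS}^2\le M/c^2.
$$
The singular values $\sigma_1,\dots,\sigma_h$ of $F\circ E$ sum to at most $\|F\|_{\rm HS}\|E\|_{\rm HS}$.

Let $x^1,\dots,x^h\in X$ be corresponding orthonormal right singular vectors. Then $(x^j)^\top G^{-1}x^j\ge1/\big((x^j)^\top Gx^j\big)=\sigma_j^{-2}$. By convexity of $\sigma\mapsto\sigma^{-2}$,
$$
\operatorname{tr}G^{-1}\ge\sum_j\sigma_j^{-2}\ge\frac{h^3}{(\sum_j\sigma_j)^2}\ge\frac{r^4c^2}{16D_M^2M^3H^2}.
$$
Some diagonal entry of $G^{-1}$ is at least $1/M$ of the trace, which gives the claim. ∎

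**Lemma A.4 (Final determinant).** *$\Psi_T\le Z^{2m}$.*

*Proof.* Let $l\in J_T$ and $l<s\le T$. An evicted round never re-enters, so $l\in J_{s-1}$ and $f_s(v_l)=0$. Thus every column of $W_T[J_T]$ has $\ell_1$ norm at most $Z$. Apply Hadamard's inequality. ∎

**Proof of Theorem 3.1.** Let $P=T-m$ and $\bar H=P^{-1}\sum_{t=m+1}^TH_t$. By Lemma A.1 and Markov's inequality, with probability at least $1/2$ we have both $\bar H\le4\,\mathrm{OPT}_k$ and $Z\le8M^2$. Assume that this event holds and that the algorithm did not stop early. Lemmas A.2–A.4 give
$$
Z^{2m}\ge\Psi_T\ge e^{-4T}\prod_{t=m+1}^T\Big(\frac c{\Delta H_t}\Big)^2.
$$
Taking $2P$-th roots and using the AM–GM inequality,
$$
c\le\Delta\,\bar H\,e^2\,(e^2Z)^{m/P}\le4e^3\Delta\,\mathrm{OPT}_k,
$$
because $P/m\ge2+\ln(8M^2)$. The returned set has cost at most $2c$. ∎

**Remark A.5 (The order $\sqrt k$ is optimal).** Lower bounds of $k^{1/2-o(1)}$ appear in [22, 25]. For $2k$ columns, the construction of [11] removes the $o(1)$. Let $k\ge256$, and choose a prime $q$ with $\sqrt k/2<q\le\sqrt k$. The graphs of the $n=q^3>2k$ polynomials of degree at most two over $\mathbb F_q$ meet pairwise in at most two points. The Gram matrix of their normalized indicator vectors has rank at most $q^2\le k$, and is entrywise within $2/q$ of $I_n$. Any $2k$ columns of $I_n$ leave entrywise $\ell_\infty$ error $1$. Their distortion is therefore at least $\sqrt k/4$.

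## Appendix B: Properties of Admissible Losses

Put $\omega=\log_2(2K)$.

**Lemma B.1.** *If $\Lambda\ge1$ and $|c_l|\le\Lambda$ for all $l$, then $\mathcal L\big(\sum_{l=1}^qc_lx_l\big)\le K(4q\Lambda)^\omega\max_l\mathcal L(x_l)$.*

*Proof.* By (ii), $\mathcal L(x+y)\le2K\max\{\mathcal L(x),\mathcal L(y)\}$. Doubling $\lceil\log_2\Lambda\rceil$ times and then applying (i) gives $\mathcal L(c_lx_l)\le K(2\Lambda)^\omega\mathcal L(x_l)$. Summing along a balanced binary tree costs a further factor $(2K)^{\lceil\log_2q\rceil}\le(2q)^\omega$. ∎

In particular, an admissible $g$ is positive away from $0$, and $0<\rho(t)<\infty$. The definition of $\rho$ gives $\rho(st)\le\rho(s)\rho(t)$. The definition of the indices gives
$$
\rho(t)\ge t^{p_+}\quad\text{and}\quad\rho(1/t)\ge t^{-p_-}\qquad\text{for all }t\ge1. \tag{5}
$$

**Lemma B.2.** *$0\le p_-\le p_+<\infty$.*

*Proof.* The first inequality holds because $\rho(1/t)\le K$ for $t>1$. The last holds because $\rho$ is finite. For the middle one, fix $s,t>1$ and an integer $b\ge1$, and let $a=\lceil b\log s/\log t\rceil$. Since $t^as^{-b}\ge1$, condition (i) gives
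$$\rho(t)^a\rho(1/s)^b\ge\rho(t^as^{-b})\ge1/K.$$
Take logarithms, divide by $b\log s$, and let $b\to\infty$. This gives $\log\rho(t)/\log t\ge-\log\rho(1/s)/\log s$. ∎

**The robust losses.** Each robust loss of Section 2 is even and nondecreasing on $[0,\infty)$, and $u\mapsto g(\sqrt u)$ is concave. Hence $g(2x)\le4g(x)$, and $g$ is admissible with $K=4$.

Each is also $O(x^2)$ near zero and $O(|x|)$ at infinity. For $t>1$, we have $\rho(t)^j\ge g(1)/g(t^{-j})$ and $\rho(1/t)^j\ge g(1)/g(t^j)$. Taking $j$-th roots and letting $j\to\infty$ gives $\rho(t)\ge t^2$ and $\rho(1/t)\ge1/t$. Thus $p_+\ge2$ and $p_-\le1$.

## Appendix C: Proof of Theorem 4.4

Fix vectors $b_1,\dots,b_n$ spanning a space of dimension at most $k$. Put $e_i=a_i-b_i$ and $\varepsilon_i=\mathcal L(e_i)$. These vectors are used only in the analysis. The constants $C_1,C_2,\dots\ge 1$ depend only on $K$.

We need the following fact about barycentric spanners.

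**Fact C.1 ([2]).** *Every finite family of vectors contains a basis of its span in which all members have coefficients in $[-1,1]$. A basis with coefficients in $[-2,2]$ can be found with polynomially many arithmetic operations.*

**Lemma C.2 (Compression).** *Let $Q\subseteq[n]$ have size $q>k$, and let $\tau=\max_{j\in Q}\varepsilon_j$. A deterministic procedure, with $\mathrm{poly}(q)$ oracle calls and operations, finds $S\subseteq Q$ of size $k$ with the following property. For every $i\in Q$, some $w_i\in V_S$ has $\mathcal L(a_i-w_i)\le q^{C_1}\tau$.*

*Proof.* Call $z\in\mathbb R^Q$ a *relation* if $\|z\|_\infty=1$ and $\mathcal L(A_Qz)\le K^3(4q)^\omega\tau$. Distances and volumes in $\mathbb R^Q$ are Euclidean, and $\mathbf 1_i$ denotes a coordinate vector.

*Step 1: we can find a relation supported on any given set $I\subseteq Q$ of size $k+1$.* There are $x\in\mathbb R^I$ and $j\in I$ with $\sum_lx_lb_l=0$ and $\|x\|_\infty=x_j=1$. By Lemma B.1,
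$$\mathcal L(A_Ix)=\mathcal L\Big(\sum_lx_le_l\Big)\le K(4q)^\omega\tau.$$
Regress each column of $I$ on the others, and keep the result with the smallest loss. This gives a vector $z$ with one coordinate equal to $1$ and loss at most $K^2(4q)^\omega\tau$. By (i), $z/\|z\|_\infty$ is a relation.

*Step 2: given a subspace $X\subseteq\mathbb R^Q$ with $\dim X<q-k$, we can find a relation at distance at least $\gamma=1/(2\sqrt q)$ from $X$.* Let $\pi$ be the orthogonal projection onto $X^\perp$. Applying Fact C.1 to the vectors $\pi\mathbf 1_i$ gives $J\subseteq Q$ with $|J|=q-\dim X$ and
$$
\pi\mathbf 1_i=\sum_{j\in J}c_{ij}\,\pi\mathbf 1_j,\qquad|c_{ij}|\le2. \tag{6}
$$
Since $|J|\ge k+1$, Step 1 gives a relation $z$ supported in $J$. Pick $j$ with $|z_j|=1$, and let $u=(c_{ij})_{i\in Q}$. For any $x$, the number $\langle u,x\rangle$ is the $j$-th coefficient of $\pi x$ in the basis (6). So $u\perp X$, $\langle u,z\rangle=z_j$ and $\|u\|_2\le2\sqrt q$. This proves the claim.

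*Step 3: we can find $q-k$ well-separated relations.* Start with an empty list and repeat the following. If some member is within distance $\gamma/4$ of the span of the others, delete it. Otherwise, if the list has fewer than $q-k$ members, add one by applying Step 2 to its span. Otherwise stop.

For a list of length $h$, consider its $h$-dimensional volume multiplied by $(2/\gamma)^h$. This quantity starts at $1$ and at least doubles with each addition or deletion. It never exceeds $(2\sqrt q/\gamma)^q=(4q)^q$. So the process stops within $q\log_2(4q)$ steps.

*Step 4: we read off $S$.* Let $X$ be the span of the final list. Apply (6) to $X$, and let $S=J$, which now has size $k$. For $i\in S$, take $w_i=a_i$. For $i\notin S$, take $w_i=\sum_{j\in S}c_{ij}a_j$.

In the second case, $x=\mathbf 1_i-\sum_{j\in S}c_{ij}\mathbf 1_j$ lies in $X$ and has $\|x\|_2\le2\sqrt q$. By the separation in Step 3, its coefficients in the list have absolute value at most $2\sqrt q\cdot4/\gamma=16q$. Lemma B.1 gives
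$$
\mathcal L(a_i-w_i)=\mathcal L(A_Qx)\le K(64q^2)^\omega\cdot K^3(4q)^\omega\tau\le q^{C_1}\tau,
$$
where the last step uses $q\ge2$. ∎

Write $\mathrm{Compress}(Q)$ for the output, with $\mathrm{Compress}(Q)=Q$ when $|Q|\le k$.

> **Algorithm 2: Sample and Compress**
>
> 1. **Input:** $A$, $k$ and $\beta$. Set $q=5k\beta$, $R=[n]$ and $S=\emptyset$.
> 2. **While** $|R|>q$:
> 3. &emsp; Run $\lceil\log_2(2n)\rceil$ independent trials of lines 4–5.
> 4. &emsp;&emsp; Draw a uniform $q$-subset $Q\subseteq R$. Set $S'=\mathrm{Compress}(Q)$, and regress every column of $R$ on $S'$.
> 5. &emsp;&emsp; Let $R'$ hold the $\lfloor|R|/\beta\rfloor$ columns with the largest losses. The *score* is the total loss on $R\setminus R'$.
> 6. &emsp; For the trial with the least score, set $S\leftarrow S\cup S'$ and $R\leftarrow R'$.
> 7. **Return** $S\cup\mathrm{Compress}(R)$.

For the analysis, order the columns so that $\varepsilon_1\ge\varepsilon_2\ge\cdots$, and let $\varepsilon_j=0$ for $j>n$. Define $\tau(x)=\varepsilon_{\lfloor x/(4q)\rfloor+1}$ for $x\ge0$.

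**Lemma C.3.** *A trial with $|R|=r>q$ has score at most $q^{C_2}\,r\,\tau(r)$ with probability at least $1/2$.*

*Proof.* Call $i$ *heavy* if $i\le r/(4q)$. The sample contains a heavy column with probability at most $1/4$.

Call $i\in R$ *missed* if $b_i$ is not a combination of $\{b_j\}_{j\in Q}$ with coefficients in $[-1,1]$. Members of $Q$ are never missed. Let $i$ be uniform in $R\setminus Q$. Conditioned on the set $Q\cup\{i\}$, the index $i$ is uniform in it, and can be missed only if it belongs to a fixed basis given by Fact C.1. This has probability at most $k/(q+1)$. By Markov's inequality, more than $4rk/q$ columns are missed with probability at most $1/4$.

Suppose neither bad event occurs. Then the number of heavy or missed columns in $R$ is at most $r/(4q)+4rk/q\le r/\beta$. For any other $i\in R$, write $b_i=\sum_{j\in Q}x_jb_j$ with $|x_j|\le1$. With $w_j$ from Lemma C.2,
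$$
a_i-\sum_{j\in Q}x_jw_j=e_i-\sum_{j\in Q}x_je_j+\sum_{j\in Q}x_j(a_j-w_j).
$$
The right side combines $2q+1$ vectors, each of loss at most $q^{C_1}\tau(r)$. By Lemma B.1, the oracle reports a loss of at most $q^{C_2}\tau(r)$ for column $i$. At most $\lfloor r/\beta\rfloor$ columns exceed this bound, so every column of $R\setminus R'$ satisfies it. ∎

**Proof of Theorem 4.4.** If the loop runs $h\ge1$ times, then $n/\beta^{h-1}>5k\beta$, so $h<\log_\beta(n/k)$. This also holds for $h=0$, since $n>k$. The output therefore has at most $k(h+1)\le k\lceil\log_\beta(n/k)\rceil$ columns.

By a union bound, with probability at least $1/2$ every iteration has a trial that meets the bound of Lemma C.3. Let $r_1,r_2,\dots$ be the sizes of $R$ at the start of the iterations. The intervals $(r_j/2,r_j]$ are disjoint and $\tau$ is nonincreasing. Hence
$$
\sum_jr_j\tau(r_j)\le2\int_0^\infty\tau(x)\,dx=8q\sum_i\varepsilon_i.
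$$
The at most $q$ columns left in line 7 cost at most $q^{C_1+1}\varepsilon_1$ in total. So the output has cost at most $q^{C_3}\sum_i\varepsilon_i\le(k\beta)^C\sum_i\varepsilon_i$.

The distribution of the output does not depend on the $b_i$. We may therefore let $\sum_i\varepsilon_i$ decrease to $\mathrm{OPT}_k$. ∎

## Appendix D: Proofs of Theorems 4.2 and 4.5

Both lower bounds come from one structure.

**Definition D.1.** A *$\lambda$-ladder of length $L$* consists of scales $t_1,\dots,t_L>0$ and positive integers $n_1,\dots,n_L$ such that
$$n_i\,\rho(t_i/t_j)\ge\lambda^{|i-j|}\,n_j\qquad\text{for all }i\ne j.$$

**Lemma D.2.** *Let $\alpha\ge1$ and $\lambda=(2K)^{11}\alpha$. If $g$ has a $\lambda$-ladder of length $L$, then $m_g(n,k,\alpha)>kL/2$ for all $n\ge k\sum_in_i$.*

*Proof.* **The matrix.** For each ordered pair $i\ne j$, choose $x_{ij}>0$ with
$$g(x_{ij}t_i/t_j)\ge\tfrac12\,\rho(t_i/t_j)\,g(x_{ij}).$$
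Create a block $(i,j)$ consisting of
$$d_{ij}=\Big\lceil\frac{\Gamma\,2^{-|i-j|}}{n_j\,g(x_{ij})}\Big\rceil$$
rows, where $\Gamma>0$ is large enough that every fraction here is at least $1$. Add a *signal block* of $d_0$ rows, where $d_0\,g(t_i/2)/K\ge16\alpha\Gamma$ for all $i$.

The column $u_j$ of *type* $j$ equals $t_j$ on the signal block and $x_{ij}$ on block $(i,j)$, for each $i\ne j$. It is zero elsewhere. Let $A^0$ contain $n_j$ copies of each $u_j$. Let $A$ be block diagonal with $k$ copies of $A^0$, so that $A$ has $kL$ types of columns.

**Its optimum.** Keeping only the signal blocks gives a matrix of rank $k$. Rounding up at most doubles each $d_{ij}$, and $\sum_{i\ne j}2^{-|i-j|}<2$. Therefore
$$
\mathrm{OPT}_k\le k\sum_jn_j\sum_{i\ne j}d_{ij}\,g(x_{ij})\le4\Gamma kL. \tag{7}
$$

**A missing type is expensive.** Suppose that no column of type $i$ is selected in some copy of $A^0$. On the rows of that copy, any approximation of $u_i$ has the form $\sum_{j\ne i}z_ju_j$. We claim that its loss is at least $16\alpha\Gamma/n_i$.

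*Case 1: $|t_i-\sum_jz_jt_j|\ge t_i/2$.* By (i), the signal block alone costs at least $d_0\,g(t_i/2)/K\ge16\alpha\Gamma$.

*Case 2: otherwise.* Then $\sum_{j\neq i}|z_j|t_j>t_i/2$. So some $j\neq i$, with $h=|i-j|$, has $|z_j|\ge2^{-h-2}t_i/t_j$. Only $u_j$ is nonzero on block $(i,j)$, so the residual there is $-z_jx_{ij}$. Lemma B.1 with $q=1$ and $\Lambda=2^{h+2}$ gives
$$g(x_{ij}t_i/t_j)\le K(2K)^{h+4}\,g(-z_jx_{ij}).$$
Consequently,
$$
n_i\,d_{ij}\,g(-z_jx_{ij})\ \ge\ \frac{\Gamma\,2^{-h}}{(2K)^{h+5}}\cdot\frac{n_i\,\rho(t_i/t_j)}{n_j}\ \ge\ \frac{\Gamma}{(2K)^5}\Big(\frac\lambda{4K}\Big)^h\ \ge\ \frac{\Gamma\lambda}{2(2K)^6}\ \ge\ 16\alpha\Gamma.
$$
This proves the claim.

A set of at most $kL/2$ columns misses at least $kL/2$ types. Its cost is then at least $8\alpha\Gamma kL$, which exceeds $\alpha\,\mathrm{OPT}_k$ by (7). ∎

**Lemma D.3.** *If $g$ is not equivalent to a power, then it has $\lambda$-ladders of every length, for every $\lambda\ge1$.*

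*Proof.* By Lemma B.2, we can fix $p\ge0$ in $[p_-,p_+]$. The function $\tilde\rho(t)=\rho(t)/t^p$ is submultiplicative, and $\tilde\rho\ge1$ by (5).

Suppose $\tilde\rho\le C$ everywhere. For $x>0$, we would have $g(x)\le Cx^pg(1)$ and $g(1)\le Cx^{-p}g(x)$. Since $g(-x)$ is within a factor $K$ of $g(x)$, the loss would be equivalent to a power. So $\tilde\rho$ is unbounded.

Choose $t_1,\dots,t_L$ in turn so that $\tilde\rho(t_i)\ge(2\lambda)^{2L}\tilde\rho(t_j)$ for all $j<i$. Submultiplicativity gives $\tilde\rho(t_i/t_j)\ge(2\lambda)^{2L}$ for $j<i$. Set $n_i=\lceil\nu(2\lambda)^{-i}t_i^{-p}\rceil$, with $\nu$ so large that each number being rounded is at least $1$. Then
$$
\frac{n_i\,\rho(t_i/t_j)}{n_j}\ge\frac12(2\lambda)^{j-i}\,\tilde\rho(t_i/t_j).
$$
For $j>i$, the right side is at least $\lambda^{j-i}$ because $\tilde\rho\ge1$. For $j<i$, it is at least $\frac12(2\lambda)^{L}\ge\lambda^{i-j}$. ∎

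**Proof of Theorem 4.2.** Part (b) follows from Lemmas D.2 and D.3.

For part (a), it suffices to treat $g(x)=|x|^p$. Let $b_1,\dots,b_n$ span a space of dimension at most $k$. Put $e_i=a_i-b_i$, and choose numbers $\varepsilon_i>\mathcal L(e_i)$. Among the sets $S$ that index a basis of this span, choose one maximizing $\operatorname{vol}(b_S)^p/\prod_{j\in S}\varepsilon_j$.

For $i\notin S$, write $b_i=\sum_{j\in S}x_jb_j$. If $x_j\ne0$, replacing $j$ by $i$ gives another basis and multiplies the volume by $|x_j|$. By maximality, $|x_j|^p\varepsilon_j\le\varepsilon_i$. Hence $a_i-A_Sx=e_i-\sum_jx_je_j$ is a sum of at most $k+1$ vectors, each of loss at most $\varepsilon_i$. Its loss is at most $(k+1)^{\max(p,1)}\varepsilon_i$.

Sum over $i$, and let $\sum_i\varepsilon_i$ decrease to $\mathrm{OPT}_k$. There are finitely many sets $S$, so one of them meets the limiting bound. ∎

**Proof of Theorem 4.5.** *Lower bound.* Let $p=(p_++p_-)/2$ and $\gamma=(p_+-p_-)/2$, which are both positive. By (5),
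$$\rho(t)\ge t^p\max(t,1/t)^\gamma\qquad\text{for all }t>0.$$
Let $\lambda=(2K)^{11}\alpha$, $\beta=\lceil\lambda^{p/\gamma}\rceil$ and $L=\lfloor\log_\beta(n/k)\rfloor$. If $L\ge1$, set $t_i=\beta^{i/p}$ and $n_i=\beta^{L-i}$. Then
$$
\frac{n_i\,\rho(t_i/t_j)}{n_j}\ge\beta^{\gamma|i-j|/p}\ge\lambda^{|i-j|},\qquad k\sum_in_i\le k\beta^L\le n.
$$
Lemma D.2 gives $m_g(n,k,\alpha)\ge kL/2$. The matrix $I_k$ shows that $m_g(n,k,\alpha)\ge k$ in all cases. Together these give
$$m_g(n,k,\alpha)\ge\frac{k(1+L)}3\ge\frac k3\max\{1,\log_\beta(n/k)\}.$$
For $\alpha\ge2$ we have $\log\beta=O(\log\alpha)$, and the bound follows.

*Upper bound.* The case $n=k$ is trivial. Otherwise, enlarge $K$ to be at least $2$. An oracle as in Assumption 4.3 then exists. This is clear when the infimum is positive. When it is zero it is attained, because $g(y)\ge g(s)/K>0$ for $|y|\ge s>0$ and $V_S$ is closed.

Let $C_0$ be the constant of Theorem 4.4, and suppose $\alpha\ge(2k)^{2C_0}$. Apply that theorem with $\beta=\lfloor\alpha^{1/(2C_0)}\rfloor\ge2k$. The distortion is at most $\beta^{2C_0}\le\alpha$. Since $\log\beta\ge(\log\alpha)/(4C_0)$, the number of columns is as claimed. ∎

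**Proof of Remark 4.6.** For the Huber loss, $\rho(t)=\max(t,t^2)$. The choice $x_{ij}=t_j/t_i$ meets the requirement in Lemma D.2. For the ladder in the proof of the lower bound, all of $n_j$, $t_j$ and $g(x_{ij})^{\pm1}$ are at most $\beta^{O(L)}$, and $\alpha\le\beta$. So $\Gamma$, $d_0$ and the $d_{ij}$ can be taken to be $\beta^{O(L)}$, and $A$ has $k\beta^{O(L)}$ rows. Reducing $L$ by a constant factor and padding with zeros gives an $n\times n$ instance. ∎
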